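# Tight Bounds for Preemptive Bandwidth Allocation with Large Calls

Claude

*Autonomous unpublished manuscript*

## Abstract

Preemption allows a network to achieve a constant fraction of the optimal throughput, provided that no call requests more than a fixed fraction $\delta<1$ of the bandwidth. Bar-Noy, Canetti, Kutten, Mansour and Schieber showed this for a single link, and for a line on which all calls share one time slot. As $\delta$ approaches one, their algorithms and their impossibility results are a factor of four apart on a link, and slightly further apart on a line.

We close these gaps for deterministic algorithms. If calls may request any integer bandwidth up to the capacity $\mathcal B$, the optimal competitive ratio is *exactly* $1/(1+\sqrt{\mathcal B})^2$ on a link and *exactly* $1/(\mathcal B+1+\sqrt{\mathcal B^2+4\mathcal B})$ on a line. If the capacity is arbitrary and $\delta$ is known, then, as $\delta\to1$, the optimal ratio is $(1-\delta)\bigl(1-\Theta(1/\log\frac1{1-\delta})\bigr)$ on a link and $(\frac12-o(1))(1-\delta)$ on a line.

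## 1 Introduction

A network that reserves bandwidth for its connections (or **calls**) has to answer each request before it sees the next one. Preemption lets it undo a bad answer, at the price of losing the work invested in the preempted call. This helps least when some calls are large. A call that needs almost the whole link conflicts with even a small amount of other traffic, and the network must choose between the two without knowing which will recur. In this paper we determine the cost of that choice.

We consider the two models of [BCK+95]. In the first, calls with known bandwidth and duration arrive over time at a single link. In the second, calls with known bandwidth and endpoints arrive at a line of stations, in arbitrary order, within one time slot. The gain from a completed call is its bandwidth times its duration, or times its length. The competitive ratio compares the total gain with that of the best off-line schedule.

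Let $\delta$ be the largest fraction of the capacity $\mathcal B$ that a call may request, and let $\eta=1-\delta$. The "effective time" algorithm of [BCK+95] is $\eta/4$-competitive on a link. Its adaptation to the line is $\eta/(2\phi+1)$-competitive, where $\phi$ is the golden ratio. The same paper shows that for $\delta>\frac12$ no deterministic algorithm is better than $\min\{\frac18,\eta\}$-competitive. For $\delta=1$ both guarantees vanish, and the impossibility result is $1/\mathcal B$. These results leave open which end of the range is correct, and whether the line is really harder than the link.

We first solve the case $\delta=1$ with integer bandwidths. For every integer $\mathcal B\ge1$, the optimal deterministic ratios on a link and on a line are, respectively,

$$\frac1{(1+\sqrt{\mathcal B})^2}\qquad\text{and}\qquad\frac1{\mathcal B+1+\sqrt{\mathcal B^2+4\mathcal B}}.$$

The optimal algorithms never serve more than two calls on a link at once. Both impossibility results come from an adversary that alternates between the smallest and the largest bandwidth. For every $\frac12<\delta<1$, the same adversary bounds the ratio by $\eta/(1+2\sqrt{\delta\eta})$ on a link, and by less than $\eta/2$ on a line.

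We then consider $\delta<1$ with arbitrary capacity, so that calls may be much smaller than $\eta\mathcal B$. As $\delta\to1$, the optimal deterministic ratios on a link and on a line are, respectively,

$$\eta\left(1-\Theta\left(\frac1{\log(1/\eta)}\right)\right)\qquad\text{and}\qquad\left(\frac12-o(1)\right)\eta .$$

Thus the known guarantee on a link can be improved by a factor approaching four, and the line is harder by a factor approaching two. The logarithmic term is perhaps surprising, since the exact solution for $\delta=1$ suggests a relative loss of order $\sqrt\eta$. The larger loss comes from an adversary that keeps very small calls running at logarithmically many time scales. Whenever the algorithm gives up on a large call, one of these small calls is wasted.

Our algorithms for $\delta<1$ need to know $\delta$, unlike those of [BCK+95]. Their error terms have large constants, so they improve on the earlier guarantees only for $\delta$ very close to one. We do not determine the optimal ratio for intermediate $\delta$, and our impossibility results concern only deterministic algorithms.

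For $\mathcal B=1$ our formulas give known values. The ratio $\frac14$ on a link appears in [BKM+92, W94, GGK+97]. The ratio $1/(2\phi+1)$ on a line is achieved in [GGK+97] and shown optimal in [T95]. Our first adversary extends the chains of barely overlapping calls and the unit "service" calls used for these bounds. From [BCK+95] we take the analysis by virtual calls, the left-right rule, and the idea of setting thin calls against thick ones.

The expression $1/(1+\sqrt k)^2$ is also the optimal ratio for scheduling one overloaded processor when value densities differ by a factor of at most $k$ [BKM+92, KS95]. There every two overlapping jobs conflict, whereas here both the algorithm and the off-line schedule may run many calls together. Other subsequent work concerns randomized algorithms [CI98, EL10, FPZ14], several identical machines [YJ18], or jobs with slack on one machine [BHM26]. We are not aware of an earlier improvement of the deterministic bounds of [BCK+95] for large calls.

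## 2 The model

On a single link, a call $c$ has a bandwidth $b_c$, an integer arrival time $t_c$ and a positive integer duration $d_c$. It ends at time $e_c=t_c+d_c$, and we identify it with the real interval $[t_c,e_c)$. Requests come one by one in order of arrival time, possibly several at the same time. Each is served or rejected before the next is seen. Calls in service may be preempted, and their total bandwidth may not exceed the capacity. The **throughput** of $c$ is $b_cd_c$, and it is gained only if $c$ completes.

On a line, the stations are the integers and all links have the same capacity. A call is an interval $[l_c,r_c)$ of length $h_c$, with throughput $b_ch_c$. Requests come in any order, and the algorithm gains the calls that it still serves at the end.

In both models, a call is **held** if it was served and has not been preempted. In particular, completed calls are held. We write $V$ for the gain of the algorithm. The algorithm is **$\rho$-competitive** if, on every sequence, $V$ is at least $\rho$ times the best off-line gain. The **cover** of a sequence is the integral of the minimum of the capacity and the requested bandwidth. The algorithm is **strongly $\rho$-competitive** if $V$ is always at least $\rho$ times the cover. Our algorithms are strongly competitive, while our impossibility results hold for ordinary competitiveness.

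In the case $\delta=1$, bandwidths belong to $\{1,\dots,\mathcal B\}$. In the case $\delta<1$ the capacity may be arbitrarily large. We then scale it to 1 and allow all bandwidths in $(0,\delta]$. Let $\rho_{\rm link}(\delta)$ and $\rho_{\rm line}(\delta)$ be the suprema of the ratios achievable in this case by deterministic algorithms that know $\delta$.

The algorithms for $\delta<1$ use the following notions. A call is **narrow** if $b_c\le\frac14$, and **wide** otherwise. Its **weight** is $w_c=\min\{1,b_c/\eta\}$. We assume $\eta\le\frac14$, so wide calls have weight 1. A set of total weight less than 1 has total bandwidth less than $\eta$, and hence fits together with any one call. Summing over all requested calls, let

$$\gamma(x)=\min\Bigl\{1,\sum_{c\ni x}w_c\Bigr\},\qquad \Gamma=\int\gamma(x)\,dx .$$

Since $w_c\ge b_c$, the cover is at most $\Gamma$.

Suppose that each call $f$ in a set of narrow calls is assigned an interval $S_f$. Say that $f$ is **redundant** if every point of $S_f$ lies in the intervals of other calls of the set whose total weight is at least 1. To **prune** the set is to preempt redundant calls, one at a time, until none remains. Pruning does not change the function $\min\{1,\sum_f w_f\mathbf 1_{S_f}\}$.

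**Claim 1** *In a pruned set, the calls whose intervals contain a given point have total weight less than 4 and total bandwidth less than $2\eta+\frac12\le1$.*

**Proof:** This is the left-right argument of [BCK+95]. Sort these calls by increasing left endpoint. Let $L$ be the shortest prefix of weight at least 1, or the whole list if there is none. Define $R$ in the same way by decreasing right endpoint. A call outside $L\cup R$ would be redundant. Each of $L$ and $R$ has weight less than 2 and bandwidth less than $\eta+\frac14$. □

## 3 Bandwidth allocation on a single link

We present two algorithms. The first, WET, is for $\delta=1$. The second, WIN, is for $\delta<1$.

### 3.1 The "weighted effective time" algorithm

The effective time algorithm of [BCK+95] stretches every call to four times its duration. We let the stretch depend on the bandwidth. Put $R=(1+\sqrt{\mathcal B})^2$. For a call $c$, define

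$$s_c=\sqrt{b_cR/\mathcal B}>1,\qquad \tau_c=e_c-s_cd_c,\qquad J_c=[\tau_c,\ \tau_c+s_c^2d_c).$$

The interval $J_c$ contains $c$, and $\mathcal B|J_c|=Rb_cd_c$. The algorithm is described in Figure 1.

> Upon the request of a call $c$:
>
> 1. If $c\subseteq J_f$ for some call $f$ in service, reject $c$.
> 2. Otherwise, among $c$ and the calls in service, let $f$ have the smallest $\tau_f$, breaking ties in favor of $c$. Serve $c$, and preempt all calls in service other than $c$ and $f$.

Figure 1: Algorithm WET

**Theorem 2** *For integer bandwidths in $\{1,\dots,\mathcal B\}$, algorithm WET is strongly $1/(1+\sqrt{\mathcal B})^2$-competitive.*

**Proof:** We first check the capacity constraint. Suppose that Step 2 selects $f\ne c$ and that $b_f+b_c\ge\mathcal B+1$. By convexity,

$$b_f^{-1/2}+b_c^{-1/2}\le b_f^{-1/2}+(\mathcal B+1-b_f)^{-1/2}\le1+\mathcal B^{-1/2}.$$

Thus $1/s_f+1/s_c\le1$, that is, $(s_f-1)(s_c-1)\ge1$. The call $c$ starts before $e_f$ and ends after $J_f$ ends, so $d_c\ge s_f(s_f-1)d_f$. Therefore

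$$\tau_c=t_c-(s_c-1)d_c\le e_f-s_fd_f=\tau_f,$$

contradicting the choice of $f$.

In Step 2, every preempted call $g$ satisfies $J_g\subseteq[\tau_f,e_c)\subseteq J_f\cup J_c$. Hence the union of the intervals $J_f$ of the held calls never shrinks, and it contains every requested call. The cover is thus at most $\mathcal B\sum_{f\text{ held}}|J_f|=RV$. □

### 3.2 A first try for $\delta<1$

A completed wide call of duration $d$ has throughput more than $d/4$. If our aim is a ratio near $\eta$, this pays for all the traffic in a window of length $d/(4\eta)$. It is natural, then, to ignore calls that lie within some distance $T$ of the wide call. We abandon the wide call only when the remaining narrow calls reach weight 1, hoping that they fill the next $T$ time units.

The difficulty is a narrow call of weight $w<1$ that has run for about $T$ time units and is about to end. Preempting it wastes $wT$. If we keep it, it helps to push the wide call out and then leaves a hole of size about $wT$. We therefore choose $T$ from a large range, so that there are few such calls.

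### 3.3 The "window" algorithm

Assume $\eta\le\frac1{128}$, and let $K=(8\eta)^{-1/2}\ge4$. Let $F$ be the set of narrow calls in service at time $t$. For $f\in F$, let $p_f=t-t_f$ be its age and $y_f=e_f-t$ its remaining time. Define

$$\mathrm{loss}(T)=\sum_{f\in F:\ y_f\le T}w_f\min\{p_f,T\},\qquad D(T)=\sum_{f\in F}w_f\sqrt{\frac{p_f}{y_f+T}} .$$

**Lemma 3** *If $F$ has weight at most 4, then for every $d>0$ there is a $T\in[Kd,K^2d]$ with*

$$\mathrm{loss}(T)\le\frac{48}{\ln K}\,T\,(1+D(T)).$$

**Proof:** Let $U(T)=\frac18\sum_{f\in F}w_f\ln\bigl(1+\frac{p_f}{y_f+T}\bigr)$. Then

$$-TU'(T)=\frac18\sum_{f\in F}\frac{w_fTp_f}{(y_f+T)(y_f+T+p_f)}\ge\frac{\mathrm{loss}(T)}{48\,T},$$

because the denominator is at most $6T\max\{p_f,T\}$ when $y_f\le T$. Apply Jensen's inequality with coefficients $w_f/4$, placing the remaining mass at zero. Since $\sqrt{1+a}\le1+\sqrt a$, this gives $e^{U(T)}\le1+D(T)$.

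As $U\ge0$, the integral of $-U'e^{-U}$ over $[Kd,K^2d]$ is at most 1. The integral of $1/T$ over this range is $\ln K$. Hence $-TU'(T)\le e^{U(T)}/\ln K$ for some $T$ in the range, and the lemma follows. □

The algorithm is described in Figure 2. For pruning, each call is assigned its own interval.

> Maintain a horizon $H$, initially 0. Upon the request of a call $c$ at time $t$:
>
> 1. If $e_c\le H$, reject $c$ and skip the other steps.
> 2. If $c$ is narrow, add it and prune the narrow calls in service.
> 3. If $c$ is wide, preempt the wide call in service, if any. Choose $T$ by Lemma 3 with $d=d_c$, and set $H=t+T$. Preempt the narrow calls in service that are contained in $[t-T,t+T)$. Add $c$.
> 4. If the narrow calls in service have weight at least 1, reject/preempt the wide call, if any.

Figure 2: Algorithm WIN

**Theorem 4** *As $\delta\to1$, algorithm WIN is strongly $\eta\,(1-O(1/\log(1/\eta)))$-competitive.*

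The proof shows that $D(T)$ is bounded on average over the run. It is given in Appendix A.

## 4 Bandwidth allocation on a line

On a line, rejected calls can accumulate on both sides of a held call. Both algorithms below assign each accepted call an interval that accounts for the calls lost around it.

**Algorithm SH.** Let $\delta=1$ and $R=\mathcal B+1+\sqrt{\mathcal B^2+4\mathcal B}$. Note that $R\ge2\mathcal B+2$ and

$$\frac{2\mathcal B}{R-1}+\frac2{R+1}=1. \tag{1}$$

For each bandwidth $b$, let $X_b=bR/\mathcal B$. Let $\mu_1=2R/(\mathcal B(R+1))$, and let $\mu_b=(X_b-1)/2$ for $b\ge2$.

**Claim 5** *For all $b,b'\in\{1,\dots,\mathcal B\}$:*

*(a) $1+2\mu_b\le X_b$.*

*(b) If $b+b'>\mathcal B$, then $\mu_b+X_{b'}/\mu_{b'}\le X_b$.*

**Proof:** Equation (1) gives $X_1-\mu_1=2R/(R-1)$. It also shows that $\mu_{\mathcal B}=(R-1)/2$ holds for $\mathcal B=1$, as it does by definition for larger $\mathcal B$. Thus (a) is an equality unless $b=1<\mathcal B$. In that case $\mu_1<1$ and $X_1-\mu_1>2$, so (a) holds again.

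For (b), if one of $b,b'$ is 1 then the other is $\mathcal B$. Both inequalities are then equalities, since $X_1/\mu_1=(R+1)/2$ and $X_{\mathcal B}/\mu_{\mathcal B}=2R/(R-1)$. If $b,b'\ge2$, then (b) is equivalent to $(X_b-3)(X_{b'}-1)\ge4$. This follows from $X_b>2b$ and $X_{b'}>2b'$, unless $b=b'=2$. In that last case $\mathcal B\le3$, so $X_2\ge16/3$, which suffices. □

> Each held call $f$ has an interval $S_f$, its **shadow**. Upon the request of a call $c$:
>
> 1. If $c$ is contained in the union of the shadows, reject it and skip the other steps.
> 2. Serve $c$. Preempt every held call $f$ that meets $c$ and has $b_f+b_c>\mathcal B$. Extend $c$ by $\mu_{b_c}h_c$ on each side, and let $S_c$ be the union of this interval with the shadows of the calls just preempted.
> 3. While some shadow is contained in the union of the others, preempt its call.

Figure 3: Algorithm SH

**Theorem 6** *For integer bandwidths in $\{1,\dots,\mathcal B\}$, algorithm SH (Figure 3) is strongly $1/(\mathcal B+1+\sqrt{\mathcal B^2+4\mathcal B})$-competitive on a line.*

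**Proof:** Among three intervals with a common point, one lies in the union of the other two. So after Step 3 each link carries at most two calls, and by Step 2 they fit together. The union of the shadows never shrinks, and it contains all requested calls. It remains to show, by induction, that $|S_c|\le X_{b_c}h_c$. The cover is then at most $\mathcal B\sum_{c\text{ held}}|S_c|\le RV$.

Write $X=X_{b_c}$, $\mu=\mu_{b_c}$ and $a=X-\mu-1$. By Claim 5(a), $a\ge\mu$. Choose a point $z\in c$ outside all the old shadows. It splits $c$ into a left part of length $h_L$ and a right part of length $h_R$.

Let $f$ be preempted in Step 2, and suppose that $S_f$ lies to the left of $z$. Since $f$ meets $c$, the extension of $f$ to the right lies in the left part of $c$. This extension has length $\mu_{b_f}h_f$, which is therefore at most $h_L$. By the induction hypothesis and Claim 5(b), $S_f$ extends to the left of $c$ by at most

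$$(X_{b_f}/\mu_{b_f}-1)\,\mu_{b_f}h_f\le ah_L .$$

The right side is symmetric. Hence

$$|S_c|\le h_c+\max\{\mu h_c,ah_L\}+\max\{\mu h_c,ah_R\}\le(1+\mu+a)h_c=Xh_c.\qquad\Box$$

**Algorithm AWIN.** Now let $\delta<1$. Fix an integer $q\ge3$ with $12\eta\,(6q)^{q+1}\le1$. A wide call $g$ is given a **window** $Z_g$, obtained by extending $g$ by some length $T$ on each side.

To choose $T$, consider the held narrow calls that meet $g$. Such a call $f$ is **short** for $T$ if $h_f\le T/3$, **long** if $h_f\ge2qT$, and **medium** otherwise. Let $T_i=(6q)^ih_g$ for $1\le i\le q+1$. If the calls that are long for $T_1$ have weight at least 1, choose $T=T_1$. Otherwise, choose $T\in\{T_2,\dots,T_{q+1}\}$ for which the medium calls have weight less than $1/q$. Such a value exists, because these $q$ sets of medium calls are disjoint and consist of calls that are long for $T_1$.

> Let $Z$ be the union of all the windows chosen so far. Upon the request of a call $c$:
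>
> 1. If $c\subseteq Z$, reject it and skip the other steps.
> 2. If $c$ is narrow, add it. Extend $c$ by $h_c/q$ on each side, and let its shadow $S_c$ be the union of this interval with the windows of the held wide calls that meet $c$.
> 3. If $c$ is wide, choose $T$ and $Z_c$ as above. Preempt the wide calls and the short narrow calls that meet $c$. Add $c$.
> 4. Reject/preempt each wide call that meets held narrow calls of total weight at least 1. Then prune the held narrow calls with respect to their shadows.

Figure 4: Algorithm AWIN

**Theorem 7** *Algorithm AWIN (Figure 4) is strongly $\frac{q-1}{2q+3}\,\eta$-competitive on a line. For the largest admissible $q$, this ratio is $\eta\bigl(\frac12-O\bigl(\frac{\log\log(1/\eta)}{\log(1/\eta)}\bigr)\bigr)$ as $\delta\to1$.*

**Proof:** The held wide calls are disjoint, so the capacity constraint follows from Step 4 and Claim 1. Every window satisfies $h_g\le T/q$ and $|Z_g|\le3T\le h_g/(4\eta)\le b_gh_g/\eta$.

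We next bound the shadow of a narrow call $c$. Split $c$ at a point outside $Z$ into parts of lengths $h_L$ and $h_R$. Suppose a wide call $g$ meets $c$, and its window lies to the left of this point. Then $T\le h_L$, and $Z_g$ extends to the left of $c$ by at most $T+h_g\le(1+1/q)h_L$. The right side is symmetric. Therefore

$$|S_c|\le(2+3/q)h_c\le3h_c .$$

When Step 3 adds a wide call $c$, the following hold.

- The shadow of a short call meets $c$ and has length at most $T$, so it lies in $Z_c$.
- The shadow of a long call extends at least $2T$ beyond that call on each side, so it contains $Z_c$.
- If a wide call $g$ with extension $T'$ is preempted, then $h_c\ge T'$, because $c$ meets $g$ and is not contained in $Z_g$. Thus $|Z_g|\le3h_c\le T$, and $Z_g\subseteq Z_c$.

Let $u=\min\{1,\sum w_f\mathbf 1_{S_f}\}$, summing over the held narrow calls. When Step 4 removes a wide call $g$, we have $u\ge1-1/q$ on $Z_g$. If $T_1$ was chosen for $g$, then $g$ is removed at once and the long calls give $u=1$ on $Z_g$. Otherwise, every held narrow call that meets $g$ has a shadow containing $Z_g$, except for medium calls of total weight less than $1/q$.

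Let $\gamma$ refer to the requests seen so far. The following two properties now hold by induction on the requests.

**Property 1:** If $x\in Z$, then either $x$ lies in the window of a held wide call, or $u(x)\ge1-1/q$.

**Property 2:** If $x\notin Z$, then $u(x)\ge\gamma(x)$.

Indeed, Step 1 changes $\gamma$ only in $Z$, and Step 2 adds the weight of $c$ to $u$ wherever it adds it to $\gamma$. Step 3 affects only points of the new window. Step 4 preserves Property 1 by the preceding paragraph, and pruning does not change $u$.

At the end, summing over the held calls,

$$(1-1/q)\,\Gamma\le\sum_{g\text{ wide}}|Z_g|+(2+3/q)\sum_{f\text{ narrow}}w_fh_f\le(2+3/q)\,V/\eta .$$

The largest admissible $q$ is $\Theta(\log(1/\eta)/\log\log(1/\eta))$. □

## 5 Optimality of the algorithms

We now give the impossibility results. Throughout this section the capacity is scaled to 1. The adversaries use only two bandwidths: a **thick** call has bandwidth $\delta$, and a **thin** call has bandwidth $\beta$. Let $N=\lfloor1/\beta\rfloor$. In each construction $N\beta\ge\delta$.

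A **batch** on an interval is either one thick call or $N$ thin calls on that interval, requested one by one. An interval is **filled** if it is a disjoint union of intervals on which entire batches have been requested. The off-line gain is at least $\delta$ times the total length of any disjoint filled intervals.

**The alternating adversary:** This construction serves for both models.

**Theorem 8** *Let $0<\beta\le\delta\le1$, with $\beta+\delta>1$ and $N\beta\ge\delta$, and let $k=\delta/\beta$. Suppose that a deterministic algorithm is $1/R$-competitive on sequences of thick and thin calls. Then $R\ge(1+\sqrt k)^2$ on a link, and $R\ge k+1+\sqrt{k^2+4k}$ on a line.*

**Proof:** A thick call conflicts with every call that it overlaps. The adversary starts with a thick call $c_1$ at 0, of length $h_1>R$, which the algorithm must serve. Since the sequence may stop at any moment, the algorithm can never afterwards hold nothing, or just one call of length 1.

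At the start of stage $i$, the algorithm holds only a call $c_i$, of length $h_i\ge2$. This call is thick for odd $i$ and thin for even $i$. Let $X_i=R$ for odd $i$ and $X_i=R/k$ for even $i$. While the algorithm holds only $c_i$, every filled interval has length at most $X_ih_i$.

*Stage $i$ on a link.* Let $c_i$ start at time $t_i$, and put $t_{i+1}=t_i+h_i-1$. Request a thick call of length 1 at each of the times $t_i,\dots,t_{i+1}-1$. These calls must be rejected, and $[0,t_{i+1})$ is now filled. Next, for $x=1,2,\dots$, request a batch on $[t_{i+1},t_{i+1}+x)$ of the type opposite to $c_i$. Stop as soon as the algorithm serves a call. It must do so eventually, and it thereby preempts $c_i$. The served call is $c_{i+1}$. Just before it is requested, an interval of length $W_i=t_{i+1}+h_{i+1}-1$ is filled.

*Stage $i$ on a line.* The adversary keeps a filled **margin** on each side of $c_i=[l,r)$. Initially both margins are empty. Call the union of $c_i$ and its margins the **hull**.

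First request a thick call on each single link of $c_i$. These calls must be rejected. From now on, each margin together with the adjacent link of $c_i$ is filled, and hence so is the hull.

Next, repeatedly take a shorter margin, of length $y$, say the one on the right. Request a batch of the type opposite to $c_i$ on $[r-1,r+y+1)$. If the whole batch is rejected, this margin grows to length $y+1$. Eventually the algorithm serves a call $c_{i+1}$, of length $y+2$, and preempts $c_i$. Let $W_i$ be the length of the hull just before this request. The part of the hull to the left of $r-1$ is filled, and becomes one margin of $c_{i+1}$. The other margin is empty. The new hull has length $W_i+1$.

**Analysis:** In both models, for $i\ge2$,

$$W_i\le X_ih_i,\qquad W_i\ge W_{i-1}+h_{i+1}-1 . \tag{2}$$

On the line, the second inequality holds because the margin that was empty has grown to length at least $h_{i+1}-2$. It follows that $W_i$ and $h_i$ tend to infinity. Put $z_i=W_i/h_{i+1}$. Dividing the second inequality by $W_i$ and using the first, we get

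$$\frac{z_{i-1}}{X_i}+\frac1{z_i}\le1+\frac1{W_i}.$$

In particular, the $z_i$ are bounded and are bounded away from zero. Let $P$ and $Q$ be the limits superior of $z_i$ over odd and over even $i$, respectively. Then

$$\frac{kP}R+\frac1Q\le1,\qquad\frac QR+\frac1P\le1 .$$

Thus $P>1$, and eliminating $Q$ gives

$$R\ge kP+\frac P{P-1}=k+1+k(P-1)+\frac1{P-1}\ge(1+\sqrt k)^2. \tag{3}$$

On the line, both margins have length at least $h_{i+1}-2$ at the end of stage $i$. So $W_i\ge h_i+2h_{i+1}-4$. For odd $i$ we also have $h_i\ge W_i/R$, whence $P\ge2R/(R-1)>2$. Since $k\ge1$, the function $kP+P/(P-1)$ is increasing for $P\ge2$. By (3),

$$R\ge\frac{2kR}{R-1}+\frac{2R}{R+1}.$$

That is, $R^2-2(k+1)R-(2k-1)\ge0$, and so $R\ge k+1+\sqrt{k^2+4k}$. □

**The case $\delta=1$:** Take $\beta=1/\mathcal B$ in Theorem 8, so that $k=\mathcal B$. With Theorems 2 and 6 this gives the exact ratios.

**Corollary 9** *For every integer $\mathcal B\ge1$ and bandwidths in $\{1,\dots,\mathcal B\}$, the optimal deterministic competitive ratio is $1/(1+\sqrt{\mathcal B})^2$ on a link and $1/(\mathcal B+1+\sqrt{\mathcal B^2+4\mathcal B})$ on a line.*

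**The case $\frac12<\delta<1$:** Let $\beta$ decrease to $\eta$. Eventually $N=\lceil1/\eta\rceil-1$, and $N\beta\ge\delta$. Theorem 8 gives the two inequalities below. The asymptotic statement then follows from Theorem 7.

**Corollary 10** *For $\frac12<\delta<1$,*

$$\rho_{\rm link}(\delta)\le\frac{\eta}{1+2\sqrt{\delta\eta}},\qquad \rho_{\rm line}(\delta)\le\frac{\eta}{1+\sqrt{\delta(4-3\delta)}}<\frac\eta2 .$$

*As $\delta\to1$, $\rho_{\rm line}(\delta)=(\frac12-o(1))\,\eta$.*

**The case $\delta\to1$ on a single link:** We show that the difficulty described in Section 3.2 cannot be avoided.

**Theorem 11** *As $\delta\to1$, $\rho_{\rm link}(\delta)=\eta\,(1-\Theta(1/\log(1/\eta)))$.*

**Proof:** Theorem 4 gives the algorithm, so it remains to construct the adversary. Let $M$ be the least power of two that is at least $\eta^{-2}$. Put

$$2^n=16M^3,\qquad m=n+1=\Theta(\log(1/\eta)),\qquad \beta=\frac\eta{\delta m}.$$

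Since $m\beta>\eta$, a thick call does not fit together with $m$ thin calls. For small $\eta$ we have $N\beta\ge1-\beta\ge\delta$ and $1/M\le\beta/2$.

The **level** of a positive integer is the largest $j\le n$ such that $2^j$ divides it. At time $t$ there are $m$ **targets**: for each level, the first integer of that level after $t$. A target remains a target until its time is reached. If $j<n$, then a multiple $E$ of $2^j$ is a target at all nonnegative times in $[E-2^{j+1},E)$.

The sequence consists of consecutive **rounds**, the first starting at time 0. A round that starts at time $t$ has a parameter $d$ and maintains an integer $G$. A target is **far** if it exceeds $G+1$. All requests of the round are made at time $t$.

1. Request a thick call on $[t,t+d)$, and set $G=t+d$.
2. Repeat the following while fewer than $m$ thin calls are in service and $G+1-t<Md$.
   - If there is a far target at which no thin call in service ends, let $E$ be such a target. Otherwise let $E=G+1$.
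   - Request a thin call on $[t,E)$.
   - If this was the $N$th thin request for $[t,E)$, and fewer than $m$ thin calls are still in service, set $G=E$.
3. Start the next round at time $G+1$.

Step 2 terminates, since it has finitely many possible intervals and requests each at most $N$ times. The interval $[t,G)$ is always filled. Every call has duration at most $2^n$ for the values of $d$ specified below.

We identify a round with its interval $[t,G+1)$. It is **full** if $m$ thin calls are in service at the end of Step 2, and **deficient** otherwise. A full round has length less than $Md$, and its thick call is lost. A deficient round has length at least $Md$.

A round is either a **test**, with $d=16M^2$, or a **wait**, with $d=M$. Tests and deficient rounds are called **long**. Long rounds have length at least $M^2$, and all other rounds are shorter than $M^2$. The round starting at $t$ is a test if and only if $t\ge2^n$ and every earlier long round $[u,v)$ satisfies $t-v\ge v-u$. The waits give the calls that end at targets time to grow old.

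**Analysis:** Throughout each round, the thin calls in service satisfy the following two properties.

**Property 1:** Those that end after $G+1$ end at distinct far targets.

**Property 2:** The number of the others is at most $m$ minus the number of far targets.

At the start of a round, all calls in service end at distinct targets, by Property 1 for the previous round. So both properties hold. A call for a far target is requested only when no call in service ends there. A call ending at $G+1$ is requested only when every far target has a call and fewer than $m$ thin calls are in service. When $G$ increases, each target that stops being far moves at most one call into the second class. Thus both properties are preserved.

Stop the sequence at the end of a round, at a large time $L$. In what follows, $O(1)$ denotes a quantity bounded independently of $L$. Let $\nu(x)$ be the number of completed thin calls that contain $x$. Each of these calls is in service at the end of Step 2 of the round containing $x$, so $\nu(x)\le m$. Define the **waste**

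$$Y=\int_0^L(m-\nu(x))\,dx .$$

The gain from thin calls is at most $\beta(mL-Y)+O(1)$.

Let $\Lambda_1$ be the total length of the deficient rounds, and $\Lambda_2$ that of the full tests. Clearly $Y\ge\Lambda_1$. Thick calls complete only in deficient rounds, so they contribute at most $\Lambda_1/M\le\beta Y/2$. Hence

$$V\le\beta(mL-Y/2)+O(1). \tag{4}$$

We claim that $Y\ge\Lambda_2/8$. Consider a full test $[t,t+\ell)$, where $16M^2<\ell<2^n$. Choose $j$ with $\ell/4<2^j\le\ell/2$, and let $E$ be the first multiple of $2^j$ after $t$. Then $E\le t+\ell/2$, and $E$ is a target throughout $[t-2^j,t]$.

Some round starts at a time $u\in[t-2^j,\,t-2^{j-1}]$. Otherwise, a single round of length more than $2^{j-1}>M^2$ would end less than $2^{j-1}$ before $t$. That round would be long, and there could be no test at $t$. We distinguish two cases.

*Case 1: A thin call ending at $E$ is completed.* This call is one of the $m$ calls in service at the end of Step 2 of the test, and it is absent from $[E,t+\ell)$. Charge one unit of waste to each point of this interval, whose length is at least $\ell/2$.

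*Case 2: No thin call ending at $E$ is completed.* In every round within $[u,t)$, the target $E$ is far and contributes nothing to $\nu$. Charge one unit of waste to each point of $[u,t)$, whose length exceeds $\ell/8$.

The total charge to a point $x$ is at most $m-\nu(x)$. To see this, consider the round that contains $x$, at the end of its Step 2. Different tests have different values of $E$, so the charges from Case 2 correspond to distinct far targets with no completed call. There is at most one charge from Case 1, and it corresponds to a call counted in Property 2. Properties 1 and 2 now give the bound, and the claim follows.

Consequently $\Lambda_1+\Lambda_2\le9Y$. A round that is not long starts either before time $2^n$, or in $[v,2v-u)$ for some long round $[u,v)$. Such rounds starting in $[v,2v-u)$ have total length at most $(v-u)+M^2\le2(v-u)$. Therefore

$$L\le3(\Lambda_1+\Lambda_2)+O(1)\le27\,Y+O(1).$$

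By (4), $V\le\beta L\,(m-\frac1{54})+O(1)$. Every round has length more than $M$ and is filled except for its last time unit. So the off-line gain is at least $\delta(1-1/M)L$. Letting $L\to\infty$, we obtain

$$\rho_{\rm link}(\delta)\le\frac{\eta}{\delta^2(1-1/M)}\left(1-\frac1{54\,m}\right)=\eta\left(1-\Omega\left(\frac1{\log(1/\eta)}\right)\right).\qquad\Box$$

## A Correctness of algorithm WIN

**Theorem 4** *As $\delta\to1$, algorithm WIN is strongly $\eta\,(1-O(1/\log(1/\eta)))$-competitive.*

By Claim 1, the narrow calls in service fit in the link and have weight less than 4. So Lemma 3 applies whenever Step 3 is executed. A wide call remains in service only while the narrow calls have weight less than 1. Hence the algorithm respects the capacity.

Each execution of Step 3 opens an **episode**. For an episode, let $t$ be its starting time, $d$ the duration of its wide call, and $T$ the length chosen. Let $F$ be the set of narrow calls in service just before Step 3. The **window** of the episode is $[t-T,t+T)$, and its **forward window** is $[t,t+T)$.

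The episode is **completed** if its wide call completes, **replaced** if that call is preempted in a later Step 3, and **evicted** if it is removed in Step 4. We denote sums over these three kinds by $\sum_{\rm com}$, $\sum_{\rm rep}$ and $\sum_{\rm ev}$.

The wide call of a new episode ends after the old horizon, and $T\ge2d$. Therefore the intervals $I=[t+T/2,\,t+T)$ of different episodes are disjoint.

**Lemma 12** $\ \Gamma\le V/\eta+\sum_{\rm rep}2T+\sum_{\rm ev}\bigl(d+\mathrm{loss}(T)\bigr)$.

**Proof:** At any moment, let $u(x)$ be the minimum of 1 and the weight of the held narrow calls containing $x$. Pruning does not change $u$, so it decreases only in Step 3.

We assign each episode a function $\lambda\ge0$ supported on its window. For a completed or replaced episode, $\lambda=1$ on the window. For an evicted episode:

- For $x<t$, $\lambda(x)$ is the weight of the narrow calls preempted in its Step 3 that contain $x$.
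- On $[t,t+d)$, $\lambda=1$.
- On $[t+d,t+T)$, $\lambda$ is the weight of the calls $f\in F$ that survive its Step 3 and have $y_f\le T$.

A call preempted in Step 3 has $p_f,y_f\le T$. A surviving call with $y_f\le T$ has $p_f>T$. Hence $\int\lambda\le d+\mathrm{loss}(T)$ for an evicted episode.

We use two facts. First, outside its forward window, an episode decreases $u$ by at most its $\lambda$. Second, at the moment of an eviction, $u+\lambda\ge1$ on the forward window. Indeed, the narrow calls then in service have weight at least 1 and started before $t+d$. Each of them either ends after $t+T$, or is counted in the third part of $\lambda$.

We show that $\gamma(x)\le u(x)+\sum\lambda(x)$ at the end of the sequence. Suppose that $x$ lies in some forward window, and take the last episode for which it does. If this episode is completed or replaced, then $\lambda(x)=1$. If it is evicted, apply the second fact to it, and the first fact to all later episodes.

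Suppose now that $x$ lies in no forward window. Every wide call, and every call rejected in Step 1, is contained in a forward window. So all requests containing $x$ are narrow and were added in Step 2. Adding a call does not increase $\gamma(x)-u(x)$, where $\gamma$ refers to the requests seen so far. The first fact accounts for all decreases of $u(x)$.

Finally, we integrate. The completed narrow calls have throughput at least $\eta\int u$. The wide call of a completed episode has throughput at least $d/4=2\eta K^2d\ge2\eta T$. The lemma follows. □

**Lemma 13** $\ \sum_{\rm ev}T\le32\,\Gamma$ *and* $\sum_{\rm ev}T\,D(T)\le160\,\Gamma$.

**Proof:** At an eviction, the narrow calls in service have weight at least 1, and none of them is contained in the window. Each therefore contains $[t-T,t)$ or $[t+d,t+T)$. So $\gamma\ge\frac12$ on one of these two intervals, and the integral of $\gamma$ over the window is at least $T/4$.

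Take a minimal subfamily of the evicted windows that has the same union. It covers each point at most twice. Hence its values of $T$ sum to at most $8\Gamma$, and the union has length at most $16\Gamma$. The disjoint intervals $I$ of the evicted episodes lie in this union, which proves the first inequality.

The second sum has a term $w_fT\sqrt{p_f/(y_f+T)}$ for each evicted episode and each $f\in F$. Since $F$ has weight at most 4, the terms with $p_f\le y_f+T$ sum to at most $4\sum_{\rm ev}T\le128\Gamma$.

For the other terms, fix a call $f$. Let $a_f$ be the total time it spends in service, whether or not it completes. In an episode with $p_f>y_f+T$, every $x\in I$ satisfies $|x-e_f|\le y_f+T<p_f\le a_f$. Since $|I|=T/2$,

$$T\sqrt{\frac{p_f}{y_f+T}}\le2\sqrt{a_f}\int_I\frac{dx}{\sqrt{|x-e_f|}} .$$

These intervals $I$ are disjoint and lie within distance $a_f$ of $e_f$. So the right-hand sides sum to at most $8a_f$.

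The weight of the narrow calls in service at time $x$ is at most $4\gamma(x)$, whence $\sum_fw_fa_f\le4\Gamma$. The remaining terms thus contribute at most $32\Gamma$. □

**Proof of Theorem 4:** Suppose that an episode is replaced by one with parameters $d'$ and $T'$. The new wide call starts before $t+d$ and ends after $t+T$. So $T\le2d'\le2T'/K$.

Let $\Sigma$ be the sum of $T$ over all episodes. Then $\sum_{\rm rep}T\le2\Sigma/K\le\Sigma/2$. Also $\sum_{\rm com}T\le V/(2\eta)$, as in the proof of Lemma 12. By Lemma 13, $\Sigma\le64\,\Gamma+V/\eta$. Consequently

$$\sum_{\rm rep}2T+\sum_{\rm ev}d\le\frac{5\Sigma}K\le\frac5K\left(64\,\Gamma+\frac V\eta\right).$$

By Lemmas 3 and 13,

$$\sum_{\rm ev}\mathrm{loss}(T)\le\frac{48\cdot192}{\ln K}\,\Gamma .$$

Substituting both bounds in Lemma 12 gives

$$\left(1-O\left(\frac1{\ln K}\right)\right)\Gamma\le\left(1+\frac5K\right)\frac V\eta .$$

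Since $K=(8\eta)^{-1/2}$ and the cover is at most $\Gamma$, the theorem follows. □
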